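# A Short Proof of the Regret and Constraint Violation Bounds of VQB for Online Convex Optimization with Time-varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu, Huang and Fang proved that their virtual-queue algorithm VQB has sublinear dynamic regret and constraint violations whenever the environment varies sublinearly, with no Slater condition. We give a short, self-contained proof of both cases of their main theorem, for the same algorithm and parameters. The key step bounds the cross term in the queue drift linearly in the length of the primal step, so that it acts as a constant increase of the gradient bound. The usual analysis of online gradient descent then gives one inequality that controls both the regret and the queue. The auxiliary parameter, the two side conditions on the learning rates and the extra telescoping sequence of the original proof are no longer needed.

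## 1 Introduction

In online convex optimization (OCO) with long-term constraints, an agent may violate its constraints in single rounds, provided the accumulated violation stays small. The model suits resource allocation and scheduling, where a shortfall can be made up later.

When supply and demand fluctuate, the constraints are *time-varying*, and the natural benchmark is the best feasible action of each round. Liu, Wu, Huang and Fang [1] designed VQB for this setting. This paper simplifies the proof of their main result, [1, Theorem 1]. Table 1 compares the two arguments in the notation of Sections 2 and 3.

| Ingredient | Proof in [1] | This paper |
|---|---|---|
| Bound on the cross term | quadratic in the step | linear in the step |
| Auxiliary parameter $\delta$, tuned to $V_x$ | needed | not needed |
| Coupling $\alpha_t\ge\beta^2\gamma_{t-1}^2+\delta/2$ | needed | not needed |
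| Convexity $2\gamma_t\le\gamma_{t-1}+\gamma_{t+1}$ | needed | not needed |
| Telescoping of $\gamma_t\gamma_{t+1}\lVert g_t(x_{t+1})\rVert^2$ | needed | not needed |
| Lemmas | six, plus two preliminary ones | three |

*Table 1. Two proofs of the performance bounds for VQB.*

### 1.1 Prior work

The study of OCO with fixed long-term constraints goes back to Mahdavi, Jin and Yang [2]. Under the Slater condition, Yu and Neely [3] obtained $O(\sqrt T)$ static regret and $O(1)$ violations, using the queue update on which VQB is built. Qiu, Wei and Kolar [4] combined that queue with mirror prox.

**Time-varying constraints.** Dynamic regret has been analyzed for saddle-point methods [5] and virtual-queue methods [1, 6]. Later algorithms control the stronger measure that sums the positive parts of the violations. They use a doubly-bounded queue [7], exponential potentials [8], or a reduction to standard OCO [9]. Some of these analyses are short, but they concern different algorithms and rely on nonnegative penalties. They do not cover VQB, whose queue receives signed inputs.

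Closest to our argument are [1, 3, 4], and we know of no proof of the VQB theorem other than the one in [1]. All three papers must handle an inner product of two consecutive constraint vectors. They convert it into squared norms, which have to telescope, and a squared step length, which the proximal term has to dominate. With time-varying learning rates, this produces the side conditions in Table 1. It is natural to ask *whether the VQB theorem needs these cancellations at all.* We show that it does not.

### 1.2 Contributions

- We prove both cases of [1, Theorem 1] by one argument, valid for every positive non-increasing dual rate. The step that differs from [1, 3, 4] is the linear cross-term bound in Lemma 1.
- The dual rate may be scaled by any constant, so it need not be tuned to the Lipschitz constant of the constraints.
- A small change to the primal rate handles an unknown horizon without restarts.

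The other ingredients are standard, and we prove them where they are used. The basic drift inequality and the passage from queues to violations come from [3], as adapted in [1]. The telescoping against a moving comparator is Zinkevich's [10]; see also [7, Lemma 3]. The square-root summation is familiar from adaptive learning rates [11].

## 2 Problem setup

We recall the model and the assumptions of [1].

### 2.1 Formulation

In round $t=1,\dots,T$, the agent picks $x_t\in\chi$. It then observes a loss $f_t:\chi\to\mathbb R$ and a constraint function $g_t=(g_{t,1},\dots,g_{t,K}):\chi\to\mathbb R^K$. Norms are Euclidean, and maxima and inequalities between vectors are taken coordinatewise. Each round is assumed feasible, with per-slot minimizer
$$x_t^*\in\arg\min\{f_t(x):x\in\chi,\ g_t(x)\le0\}.$$
Performance is measured by
$$\mathrm{Regret}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \mathrm{Vio}_k=\sum_{t=1}^Tg_{t,k}(x_t).$$

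Set $g_0=0$, and let $x_0^*$ be any point of $\chi$, for example $x_1^*$. Two quantities describe how fast the environment changes.

- The path length is $V_x=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$.
- The constraint variation is $V_g=\sum_{t=2}^Tv_t$, where $v_t=\sup_{x\in\chi}\|g_t(x)-g_{t-1}(x)\|$ for $t\ge1$.

### 2.2 Assumptions

**Assumption 1.** There are positive constants $R,F,G,\beta$ such that, for all $t$ and $k$:

- $\chi$ is a compact convex subset of a Euclidean space, with diameter at most $R$.
- $f_t$ and $g_{t,k}$ are convex, with $|f_t|\le F$ and $\|g_t\|\le F$ on $\chi$.
- $\|\nabla f_t\|\le G$ on $\chi$, and $g_t$ is $\beta$-Lipschitz.

In [1], the Lipschitz property comes from $\|\nabla g_{t,k}\|\le G$, with $\beta=KG$.

Write $P_t=R+\sum_{i=1}^t\|x_i^*-x_{i-1}^*\|$, so that $P_0=R$. Assumption 1 gives
$$P_T\le2R+V_x\le2RT,\qquad v_t\le2F,\qquad\sum_{t=1}^Tv_t\le F+V_g.\tag{1}$$

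## 3 Algorithm

> **Algorithm 1 (VQB [1]).** Take $x_1\in\chi$, $\lambda_0=0$, and positive rates $\alpha_t,\gamma_t$. In round $t$, put $u_t=\gamma_{t-1}g_{t-1}(x_t)$ and compute
> $$\lambda_t=\max\{\lambda_{t-1}+u_t,\,-u_t\},\tag{2}$$
> $$x_{t+1}=\arg\min_{x\in\chi}\Big\{\langle\nabla f_t(x_t),x-x_t\rangle+\langle\lambda_t+u_t,\gamma_tg_t(x)\rangle+\alpha_t\|x-x_t\|^2\Big\}.\tag{3}$$

Since $g_0=0$, we have $\lambda_1=0$, and the value of $\gamma_0$ does not affect the iterates. For the analysis, we let the recursion run until it defines $x_{T+1}$ and $\lambda_{T+1}$. This uses no data beyond round $T$. Denote the drift and the step length by
$$\Delta_t=\tfrac12\|\lambda_{t+1}\|^2-\tfrac12\|\lambda_t\|^2,\qquad d_t=\|x_{t+1}-x_t\|.$$

The idea of the proof is as follows. The drift is at most $\langle\lambda_t+u_{t+1},u_{t+1}\rangle$, whereas the update (3) controls $\langle\lambda_t+u_t,u_{t+1}\rangle$. The difference is the *cross term* $\langle u_{t+1}-u_t,u_{t+1}\rangle$. Because the constraints are bounded, this term is at most a constant times $d_t+v_t$. The analysis of gradient descent already pays $Gd_t$ in each round, so the part proportional to $d_t$ only enlarges $G$.

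## 4 Results

We first prove the main theorem and then treat an unknown horizon.

### 4.1 Main results

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, fix $c>0$, and run VQB with $\alpha_t=\sqrt{T/P_t}$. The following bounds hold for every $k$, with implied constants depending only on $R,F,G,\beta,c$.*

- *(Case 1) If $\gamma_t^2=c$, then*
$$\mathrm{Regret}\le O\big(\max\{\sqrt{T(1+V_x)},V_g\}\big),\qquad\mathrm{Vio}_k\le O\big(\max\{\sqrt T,V_g\}\big).$$
- *(Case 2) If $\gamma_t^2=c/\sqrt{t+1}$, then*
$$\mathrm{Regret}\le O\big(\sqrt{T(1+V_x)}\big),\qquad\mathrm{Vio}_k\le O\big(\max\{T^{3/4},V_g\}\big).$$

The parameters of [1] correspond to $c=1/(2\beta^2\sqrt{2R})$.

The statement in [1] abbreviates $\sqrt{T(1+V_x)}$ to $\sqrt{TV_x}$; the explicit bounds in its proof contain $\sqrt{T(R+V_x)}$. The additive constant is necessary. For example, take $\chi=[0,1]$, $R=1$, $f_t(x)=x$, $g_t=0$, $x_0^*=0$ and $x_1=1$. Then $V_x=V_g=0$, but VQB moves towards $0$ in steps of $1/(2\sqrt T)$ and has regret at least $\sqrt T/2$.

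**Proof of Theorem 1.** We use three lemmas, proved in full in Appendix A. They hold for any rates $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_T>0$. The first contains the linear bound on the cross term.

**Lemma 1** (Drift). *For $1\le t\le T$,*
$$\Delta_t\le\langle\lambda_t+u_t,u_{t+1}\rangle+F\gamma_{t-1}^2(\beta d_t+v_t).$$

Combining it with the analysis of gradient descent bounds the regret and the queue together.

**Lemma 2** (Regret plus queue). *Let $L=G+F\beta\gamma_0^2$. For $0\le n\le T$,*
$$\sum_{t=1}^n\big(f_t(x_t)-f_t(x_t^*)\big)+\tfrac12\|\lambda_{n+1}\|^2\le B:=\Big(4R+\frac{L^2}4\Big)\sqrt{TP_T}+F\sum_{t=1}^T\gamma_{t-1}^2v_t.$$

The queue in turn bounds the violations.

**Lemma 3** (Violations). *For every $k$, $\ \mathrm{Vio}_k\le\|\lambda_T\|/\gamma_T+F+V_g$.*

Apply Lemma 2 with $n=T$ and drop the queue term. Apply it again with $n=T-1$, use $f_t(x_t)-f_t(x_t^*)\ge-2F$, and insert the result in Lemma 3. This gives
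$$\mathrm{Regret}\le B,\qquad\mathrm{Vio}_k\le\frac{\sqrt{2B+4FT}}{\gamma_T}+F+V_g.\tag{4}$$

By (1), the first term of $B$ is $O(\sqrt{T(1+V_x)})$. The second is at most $cF(F+V_g)$ in Case 1, and at most $2cF^2\sum_{t\le T}t^{-1/2}\le4cF^2\sqrt T$ in Case 2. This proves both regret bounds.

By (1) again, $B=O(T)$ in both cases, so (4) gives $\mathrm{Vio}_k\le O(\sqrt T/\gamma_T)+F+V_g$. Since $1/\gamma_T$ is constant in Case 1 and $O(T^{1/4})$ in Case 2, both violation bounds follow. ∎

**Remark 1.** The linear bound has a cost: $F\beta\gamma_0^2$ enters the leading constant through $L$. This does not affect the rates in Theorem 1, where $\gamma_0$ is constant. The $O(1)$ violation results under Slater-type conditions, in [3] and [1, Theorem 2], let the dual rate grow with $T$. Our argument does not replace their proofs.

### 4.2 Unknown time horizon $T$

For an unknown horizon, [1] restarts VQB on epochs of doubling length. Restarts can be avoided by putting the current time in the primal rate, as is done for other algorithms in [8, 10].

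**Theorem 2.** *Both cases of Theorem 1 remain true, simultaneously for all $T$, with $\alpha_t=\sqrt{t/P_t}$.*

The proof is in Appendix B.

## 5 Conclusion and future work

For bounded, non-increasing dual rates, VQB can be analyzed as online gradient descent with a larger gradient bound and an additive charge for constraint variation. Both cases of the main theorem of [1] follow from this observation. It would be interesting to find an equally direct analysis for dual rates that grow with the horizon.

## References

[1] Q. Liu, W. Wu, L. Huang and Z. Fang. Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints. *Performance 2021*. arXiv:2111.07707.

[2] M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *Journal of Machine Learning Research* 13 (2012), 2503–2528.

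[3] H. Yu and M. J. Neely. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. *Journal of Machine Learning Research* 21(1) (2020), 1–24.

[4] S. Qiu, X. Wei and M. Kolar. Gradient-variation bound for online convex optimization with constraints. *AAAI 2023*. arXiv:2006.12455.

[5] T. Chen, Q. Ling and G. B. Giannakis. An online convex optimization approach to proactive network resource allocation. *IEEE Transactions on Signal Processing* 65(24) (2017), 6350–6364.

[6] X. Cao, J. Zhang and H. V. Poor. A virtual-queue-based algorithm for constrained online convex optimization with applications to data center resource allocation. *IEEE Journal of Selected Topics in Signal Processing* 12(4) (2018).

[7] J. Wang, B. Yan and Y. Liu. Doubly-bounded queue for constrained online learning: keeping pace with dynamics of both loss and constraint. *AAAI 2025*. arXiv:2412.10703.

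[8] D. Sarkar and A. Sinha. Optimal anytime algorithms for online convex optimization with adversarial constraints. arXiv:2510.22579 (2025).

[9] S. Supantha and A. Sinha. Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867 (2025).

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML 2003*.

[11] P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences* 64(1) (2002), 48–75.

## A Proofs for Section 4.1

### A.1 Proof of Lemma 1

The square of a maximum of two numbers is at most the sum of their squares. Hence (2) gives $\|\lambda_{t+1}\|^2\le\|\lambda_t+u_{t+1}\|^2+\|u_{t+1}\|^2$, that is,
$$\Delta_t\le\langle\lambda_t+u_t,u_{t+1}\rangle+\langle u_{t+1}-u_t,u_{t+1}\rangle.$$
Put $a=g_t(x_{t+1})$ and $b=g_{t-1}(x_t)$. Then $\|a\|\le F$, and comparing both vectors with $g_t(x_t)$ gives $\|a-b\|\le\beta d_t+v_t$. By $\gamma_t\le\gamma_{t-1}$ and Cauchy–Schwarz,
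$$\langle u_{t+1}-u_t,u_{t+1}\rangle=\gamma_t^2\|a\|^2-\gamma_t\gamma_{t-1}\langle b,a\rangle\le\gamma_t\gamma_{t-1}\langle a-b,a\rangle\le F\gamma_{t-1}^2(\beta d_t+v_t).\qquad∎$$

### A.2 Proof of Lemma 2

Let $h$ be the objective in (3). Put $A_t=\alpha_t\|x_t^*-x_{t+1}\|^2$ for $t\ge0$, where $\alpha_0=\sqrt{T/P_0}$.

By (2), $\lambda_t+u_t\ge0$, so $h$ is $2\alpha_t$-strongly convex. Comparing its minimizer $x_{t+1}$ with $(1-s)x_{t+1}+sx_t^*$ gives $h(x_{t+1})+(1-s)A_t\le h(x_t^*)$ for $0<s<1$. Letting $s\to0$,
$$h(x_{t+1})+A_t\le h(x_t^*)\le f_t(x_t^*)-f_t(x_t)+\alpha_t\|x_t^*-x_t\|^2,$$
where the second inequality uses the convexity of $f_t$ and $g_t(x_t^*)\le0$. On the other hand, Lemma 1 and $\gamma_{t-1}\le\gamma_0$ give
$$h(x_{t+1})\ge-Gd_t+\langle\lambda_t+u_t,u_{t+1}\rangle+\alpha_td_t^2\ge\Delta_t-F\gamma_{t-1}^2v_t-Ld_t+\alpha_td_t^2.$$
Since $Ld_t-\alpha_td_t^2\le L^2/(4\alpha_t)$, these two displays yield
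$$f_t(x_t)-f_t(x_t^*)+\Delta_t\le\frac{L^2}{4\alpha_t}+F\gamma_{t-1}^2v_t+\alpha_t\|x_t^*-x_t\|^2-A_t.\tag{5}$$

The map $x\mapsto\|x-x_t\|^2$ is $2R$-Lipschitz on $\chi$. Also $\alpha_t\le\alpha_{t-1}$, and
$$\|x_t^*-x_{t-1}^*\|=P_t-P_{t-1}\le2\sqrt{P_t}\,\big(\sqrt{P_t}-\sqrt{P_{t-1}}\big).$$
As $\alpha_t\sqrt{P_t}=\sqrt T$, it follows that
$$\alpha_t\|x_t^*-x_t\|^2\le A_{t-1}+4R\sqrt T\big(\sqrt{P_t}-\sqrt{P_{t-1}}\big).\tag{6}$$

Insert (6) in (5) and sum over $t\le n$. Because $\lambda_1=0$ and $A_n\ge0$, the left side of the lemma is at most
$$\frac{L^2}4\sum_{t=1}^T\frac1{\alpha_t}+F\sum_{t=1}^T\gamma_{t-1}^2v_t+A_0+4R\sqrt T\big(\sqrt{P_T}-\sqrt{P_0}\big).$$
This is at most $B$, since $\sum_{t=1}^T1/\alpha_t\le\sqrt{TP_T}$ and $A_0\le\alpha_0R^2=R\sqrt{TP_0}$. ∎

### A.3 Proof of Lemma 3

A maximum is at least the average of its arguments, so (2) gives $\lambda_t\ge\lambda_{t-1}/2$, and hence $\lambda_t\ge0$. Using (2) again and $\gamma_t\le\gamma_{t-1}$,
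$$g_{t,k}(x_t)-v_t\le g_{t-1,k}(x_t)\le\frac{\lambda_{t,k}-\lambda_{t-1,k}}{\gamma_{t-1}}\le\frac{\lambda_{t,k}}{\gamma_t}-\frac{\lambda_{t-1,k}}{\gamma_{t-1}}.$$
Sum over $t=1,\dots,T$ and apply (1). ∎

## B Proof for Section 4.2

Lemmas 1 and 3 and inequality (5) hold for any positive $\alpha_t$. For $\alpha_t=\sqrt{t/P_t}$ and $1\le t\le T$, we have $A_0=0$, $\alpha_t\sqrt{P_t}\le\sqrt T$, and
$$\alpha_t-\alpha_{t-1}\le\frac{\sqrt t-\sqrt{t-1}}{\sqrt R}.$$
Thus (6) holds with $R^{3/2}(\sqrt t-\sqrt{t-1})$ added to its right side. The added terms sum to at most $R\sqrt{TP_0}$, the amount previously allowed for $A_0$.

Moreover, $\sum_{t=1}^T1/\alpha_t\le2\sqrt{TP_T}$. Hence Lemma 2 holds with $L^2/2$ in place of $L^2/4$, and the proof of Theorem 1 applies unchanged. The rates do not depend on $T$, so the bounds hold for every horizon. This proves Theorem 2. ∎
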